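\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\Q{{\mathbb{Q}}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Multiplier rules at almost every right-hand side]{Multiplier rules for Dini-derivatives at almost every right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
The multiplier rule of Bachir and Lyu for the modified Dini-derivative needs no Lipschitz condition when all the constraints are inequalities. With an equality constraint $h(x)=c$, it can fail for continuous data. We ask for how many right-hand sides $c$ this happens. We prove that the exceptional $c$ lie on countably many Lipschitz hypersurfaces in three cases: one Dini-differentiable equation, two Gateaux-differentiable equations, or one Gateaux-differentiable equation together with finitely many Hadamard-differentiable ones. For every other combination they can have positive measure. In particular, there is a continuous, everywhere Gateaux-differentiable map from $\R^7$ to $\R^3$ almost all of whose fibres are single points at which the differential is onto. The positive result also holds for a smooth equation with values in a separable Banach space.
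\end{abstract}
\maketitle

{\bf 2020 Mathematics Subject Classification:} 90C46, 49J52, 90C31, 26B05.

\section{Introduction} \label{S1}

We study necessary optimality conditions for problems whose data are continuous, but need not be Lipschitz or Fr\'echet-differentiable. Throughout, $\Omega$ is an open subset of a real topological vector space $E$, $W\neq\{0\}$ is a separable Banach space, and $f_0,\dots,f_m:\Omega\to\R$ and $h:\Omega\to W$ are continuous. Each $c\in W$ defines a problem
\begin{equation*}
(\mathcal{H}_c)
\left\{
\begin{array}{l}
\max f_0\\
x\in \Omega\\
f_i(x)\geq 0,\quad i=1,\dots,m\\
h(x)=c.
\end{array}
\right.
\end{equation*}
As in the work of Bachir and Lyu \cite{BL}, we use the lower Dini-derivative and its modification,
\begin{gather*}
D^-f(x)(u)=\liminf_{t\to0^+}\frac{f(x+tu)-f(x)}{t},\\
D^-_Mf(x)(u)=\inf_{w\in E}\{D^-f(x)(u+w)-D^-f(x)(w)\},
\end{gather*}
and call $f$ {\it $D^-_M$-differentiable} at $x$ when both take only finite values. We call $h$ {\it $D_M$-differentiable} at $x$ when $w^*\circ h$ is $D^-_M$-differentiable at $x$ for each $w^*\in W^*$. {\it The multiplier rule holds at $\hat x$} if there are $\lambda^0,\dots,\lambda^m\in\R_+$ and $w^*\in W^*$ such that
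\begin{itemize}
\item[$(i)$] $(\lambda^0,\dots,\lambda^m,w^*)\neq0$,
\item[$(ii)$] $\lambda^if_i(\hat x)=0$ for $i=1,\dots,m$,
\item[$(iii)$] $\sum_{i=0}^m\lambda^iD^-_Mf_i(\hat x)(u)+D^-_M(w^*\circ h)(\hat x)(u)\leq0$ for all $u\in E$.
\end{itemize}
For a Gateaux-differentiable $h$, the last term is $\langle w^*,d_Gh(\hat x)(u)\rangle$.

In the absence of the equation, the rule holds at every solution at which the $f_i$ are $D^-_M$-differentiable \cite[Theorem 1]{BL}. In its presence, \cite[Theorem 3]{BL} requires the $f_i$ to be Lipschitz and $h$ to be smooth. Some extra assumption is needed, because Dini-derivatives see only rays, while the level sets of $h$ are curved. For example, the function
\begin{equation}\label{F}
F(\xi,\eta)=\xi\,\frac{(\eta-\xi^2)^2}{\eta^2+\xi^4}-\xi^2,\qquad F(0,0)=0,
\end{equation}
is continuous, and its Gateaux-differential at the origin is $(\xi,\eta)\mapsto\xi$. The origin maximizes $F$ subject to $\eta-\xi^2=0$, and there are no multipliers. However, $F$ is smooth elsewhere, so the rule is valid for the constraint $\eta-\xi^2=c$ whenever $c\neq0$.

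This suggests a question: {\it for how many right-hand sides can the rule fail?} The answer depends on the number of equations. Our first main result is proved at the end of Section \ref{S3}.

\begin{theorem}\label{thm1}
Let $W=\R^k$. There is a set $N\subset\R^k$, covered by countably many Lipschitz hypersurfaces, with the following property. Let $c\notin N$ and let $\hat x$ be a solution of $(\mathcal H_c)$ at which $f_0,\dots,f_m$ are $D^-_M$-differentiable. Assume one of the following:

$(a)$ $k=1$ and $h$ is $D_M$-differentiable at $\hat x$.

$(b)$ $k=2$ and $h$ is Gateaux-differentiable at $\hat x$.

$(c)$ $h$ is Gateaux-differentiable at $\hat x$, and at least $k-1$ of its components are Hadamard-differentiable at $\hat x$.

Then the multiplier rule holds at $\hat x$.
\end{theorem}

Thus $N$ has $\sigma$-finite $(k-1)$-dimensional measure, and it is countable if $k=1$. This size is optimal (Example \ref{Ex1}). Our second main result shows that no other combination of Dini, Gateaux and Hadamard-differentiable equations can be added to the list, even if $N$ is only required to be Lebesgue null (Corollary \ref{cor1}).

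\begin{theorem}\label{thm2}
Let $\Omega=E=\R^7$ and $m=0$.

$(1)$ There are a linear function $f_0$ and a continuous, everywhere Gateaux-differentiable map $h:\R^7\to\R^3$, with $h_1$ of class $C^1$, such that the following holds for all $c$ outside a meager null set. The set $h^{-1}(c)$ is a single point $\hat x$, the differential $d_Gh(\hat x)$ is onto, and the multiplier rule fails at $\hat x$.

$(2)$ Let $\varepsilon>0$. There are a continuous, everywhere Gateaux-differentiable function $f_0$ and a continuous, everywhere $D_M$-differentiable map $h:\R^7\to\R^2$, with $h_1$ of class $C^1$, such that the following holds. For all $c$ outside a set of measure at most $\varepsilon$ in each unit lattice square, $(\mathcal H_c)$ has solutions and the multiplier rule fails at all of them. For almost every $c$, it fails at some local solution.
\end{theorem}

The known rules with equality constraints hold for every $c$, under stronger assumptions. Halkin \cite{Ha} and Blot \cite{Bl} use Fr\'echet-differentiability, Yilmaz \cite{Yi} uses Hadamard-differentiability, Clarke \cite{Cl} and Ioffe \cite{Io} use Lipschitz data, and Ye \cite{Ye} mixes Lipschitz and Fr\'echet-differentiable data. Jourani and Silva \cite{JS} treat Gateaux-differentiable constraints under a calmness condition. The idea of varying the right-hand side is also classical. Clarke \cite{Cl} showed in this way that most Lipschitz problems are normal, and multipliers are related to subgradients of the value function (see \cite{Ro}). For Lipschitz data, however, Fritz John multipliers always exist, whereas here their existence is the issue. Finally, Zaj\'{\i}\v{c}ek \cite{Za} proved that a continuous, everywhere Gateaux-differentiable map on a separable Banach space is Hadamard-differentiable outside a $\sigma$-directionally porous set. That is a small set of points of $E$, and Theorem \ref{thm2} shows that it can contain the solutions for almost all $c$. We know of no earlier treatment of the question above.

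\vskip3mm
A third result (Theorem \ref{thm3}) returns to the smooth operator equations of \cite[Theorem 3]{BL}. Outside countably many Lipschitz hypersurfaces of $W$, it replaces the Lipschitz assumption on the $f_i$ by continuity.

\vskip3mm
Section \ref{S2} fixes the terminology and states two classical tools. Section \ref{S3} contains the proof of Theorem \ref{thm1}, and Section \ref{S4} treats Banach spaces. Theorem \ref{thm2} and Corollary \ref{cor1} are proved in Section \ref{S5}.

\section{Definitions, notations and classical results} \label{S2}

If $f$ is $D^-_M$-differentiable at $x$, then $D^-_Mf(x)$ is superlinear and $D^-_Mf(x)\leq D^-f(x)$. The two are equal whenever $D^-f(x)$ is finite and superlinear; see \cite[Proposition 1]{BL}.

A map $g$ is {\it Gateaux-differentiable} at $x$ if $t^{-1}(g(x+tu)-g(x))$ converges as $t\to0^+$, for each $u$, to a limit $d_Gg(x)(u)$ which is linear in $u$. It is {\it Hadamard-differentiable} at $x$ if the convergence is moreover uniform for $u$ in compact sets. A map between Banach spaces is {\it strictly differentiable} at $x$ if there is a bounded linear $A$ with $g(x')-g(x'')-A(x'-x'')=o(\|x'-x''\|)$ as $x',x''\to x$. This is the case when the Fr\'echet-differential exists near $x$ and is continuous at $x$.

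A {\it Lipschitz hypersurface} of $W$ is a set $\{w+\varphi(w)e:w\in W_0\}$, where $W_0$ is a closed hyperplane through $0$, $e\notin W_0$, and $\varphi:W_0\to\R$ is Lipschitz. In $\R$ it is a point.

The value function $v:W\to[-\infty,+\infty]$ is
\[
v(c)=\sup\{f_0(x):x\in\Omega,\ f_1(x)\geq0,\dots,f_m(x)\geq0,\ h(x)=c\}.
\]

\begin{definition}\label{def1}
A vector $e\in W$ is an improving direction at $c$ if there is $\varepsilon>0$ such that $v(c+tw)>v(c)$ whenever $0<t<\varepsilon$ and $\|w-e\|<\varepsilon$. We denote by $N(v)$ the set of those $c$ at which the improving directions are dense in $W$.
\end{definition}

The improving directions at $c$ form an open cone which does not contain $0$. The exceptional set in Theorems \ref{thm1} and \ref{thm3} will be $N(v)$.

Given a solution $\hat x$ of $(\mathcal H_c)$ at which the $f_i$ are $D^-_M$-differentiable, we write
\[
I=\{0\}\cup\{i\geq1:f_i(\hat x)=0\},\qquad G=\{d\in E:D^-_Mf_i(\hat x)(d)>0\ \ \forall i\in I\}.
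\]
The set $\Omega'=\{x\in\Omega:f_i(x)>0\ \ \forall i\notin I\}$ is an open neighborhood of $\hat x$. We call $x$ {\it better than $\hat x$} if $x\in\Omega'$ and $f_i(x)>f_i(\hat x)$ for all $i\in I$. Then
\begin{equation}\label{better}
x\text{ is better than }\hat x\ \Longrightarrow\ v(h(x))>v(c).
\end{equation}

We will use the following two theorems.

$\bullet$ {\it Poincar\'e--Miranda} \cite{Ku}. Let $\Phi:\prod_{j=1}^k[\alpha_j,\beta_j]\to\R^k$ be continuous. If, for each $j$, $\Phi_j\leq0$ on the face $x_j=\alpha_j$ and $\Phi_j\geq0$ on the face $x_j=\beta_j$, then $\Phi$ has a zero.

$\bullet$ {\it Lyusternik--Graves} \cite[Chapter 5]{DR}. Let $E$ be a Banach space and let $h$ be strictly differentiable at $\hat x$, with surjective differential. Then there is $\kappa>0$ such that $\dist(x,h^{-1}(y))\leq\kappa\|h(x)-y\|$ for all $(x,y)$ near $(\hat x,h(\hat x))$.

\section{Optimization with finitely many equality constraints} \label{S3}

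We prove Theorem \ref{thm1} after three lemmas. The first one is a version of the cone argument from the theory of contingents \cite[Chapter IX]{Sa}. It needs no regularity of $v$.

\begin{lemma}\label{lemcone}
The set $N(v)$ is covered by countably many Lipschitz hypersurfaces.
\end{lemma}

\begin{proof}
Let $D$ be a countable dense subset of $W\setminus\{0\}$. For $e\in D$ and $n\geq1$, let $B_{e,n}$ be the set of those $c$ for which
\[
v(c+tw)>v(c)\quad\text{whenever }0<|t|<1/n\text{ and }\|w-e\|<1/n.
\]
If $c\in N(v)$ and $J$ is the set of improving directions at $c$, then $J\cap(-J)$ is open and dense, so it meets $D$. Hence the sets $B_{e,n}$ cover $N(v)$.

Fix $e$ and $n$, and choose $e^*\in W^*$ with $e^*(e)=1$. Cut $B_{e,n}$ into countably many pieces on each of which $e^*$ varies by less than $1/n$. For $c,c'$ in one piece, write $c'-c=w_0+te$ with $w_0\in\ker e^*$ and $|t|<1/n$. If $|t|>n\|w_0\|$, then $w=e+w_0/t$ satisfies $\|w-e\|<1/n$, $c'=c+tw$ and $c=c'-tw$. This gives $v(c')>v(c)>v(c')$, which is absurd. So $|t|\leq n\|w_0\|$, and the piece is the graph of an $n$-Lipschitz function on a subset of $\ker e^*$. Such a function has a Lipschitz extension to $\ker e^*$.
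\end{proof}

The next two lemmas are standard applications of separation and of the Baire theorem.

\begin{lemma}\label{lemsep}
Let $p_1,\dots,p_l:E\to\R$ be superlinear and let $A:E\to Y$ be linear. Assume either that $\dim Y<\infty$, or that $E$ and $Y$ are Banach spaces, the $p_i$ and $A$ are continuous, and $A(E)$ is closed. Suppose that no nonzero $(\lambda,y^*)\in\R^l_+\times Y^*$ satisfies $\sum_i\lambda^ip_i+y^*\circ A\leq0$. Then $A$ maps $\{d:p_i(d)>0\ \ \forall i\}$ onto $Y$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, $A$ is onto. The set
\[
Z=\{(\alpha,Ad):d\in E,\ \alpha_i<p_i(d)\ \ \forall i\}\subset\R^l\times Y
\]
is a convex cone. In the second case it is open, by the open mapping theorem. If $Z$ were not the whole space, some nonzero functional $(\lambda,y^*)$ would be bounded above on $Z$, hence nonpositive on $Z$. Letting $\alpha_i\to-\infty$ would give $\lambda\geq0$, and letting $\alpha_i\to p_i(d)$ would give the excluded inequality. Therefore $(0,y)\in Z$ for every $y\in Y$.
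\end{proof}

\begin{lemma}\label{lembaire}
Let $P$ be a nonempty Baire space. Let $\varphi_1,\dots,\varphi_l:(0,t_0]\times P\to\R$ be continuous, with $\liminf_{t\to0^+}\varphi_j(t,\sigma)/t>0$ for all $j$ and all $\sigma\in P$. Then there are $t_1\in(0,t_0]$ and a nonempty open set $P'\subset P$ such that all the $\varphi_j$ are positive on $(0,t_1]\times P'$.
\end{lemma}

\begin{proof}
The closed sets $\{\sigma:\varphi_j(t,\sigma)\geq t/n\text{ for all }j\text{ and all }t\leq t_0/n\}$, $n\geq1$, cover $P$. So one of them has an interior point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\hat x$ be a solution of $(\mathcal H_c)$ which satisfies the differentiability assumptions, and at which the rule fails. By Lemma \ref{lemcone}, it suffices to prove that $c\in N(v)$. After translations, $\hat x=0$ and $c=0$.

{\it Case 1: $k=1$.} Here $(a)$ holds. Apply Lemma \ref{lemsep} with $Y=\{0\}$ to the functionals $D^-_Mf_i(0)$, $i\in I$, and $D^-_Mh(0)$. We obtain $d\in G$ with $D^-h(0)(d)>0$. For some $t_0>0$, the points $td$ with $0<t\leq t_0$ are better than $\hat x$, and $h(t_0d)>0$. By the intermediate value theorem and (\ref{better}), $v>v(0)$ on $(0,h(t_0d)]$. The same argument applies to $-h$. Hence every $e\neq0$ is improving.

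{\it Case 2: $k\geq2$.} Here $(b)$ or $(c)$ holds. If $k\geq3$, number the equations so that $h_1,\dots,h_{k-1}$ are Hadamard-differentiable at $0$. Put $A=d_Gh(0)$. Lemma \ref{lemsep} gives $A(G)=\R^k$.

Let $e^0\in\R^k$ with $e^0_1\neq0$. We look for improving directions arbitrarily close to $e^0$. After scaling $e^0$, and changing the sign of $h_1$ if necessary, we have $e^0=(1,\sigma^0)$. Choose $d^0\in G$ with $Ad^0=e^0$, and a linear right inverse $R$ of $A$. For $\sigma=(\sigma_2,\dots,\sigma_k)$ put
\[
d(\sigma)=d^0+R(0,\sigma-\sigma^0),\qquad\text{so that}\quad Ad(\sigma)=(1,\sigma).
\]
The functions $\sigma\mapsto D^-_Mf_i(0)(d(\sigma))$ are finite and concave, hence continuous. So $d(Q)\subset G$ for every sufficiently small compact box $Q$ centered at $\sigma^0$. Fix such a box, as small as we wish. By compactness there is $t_0>0$ with $td(Q)\subset\Omega'$ for $0\leq t\leq t_0$. Write $H_j(t,\sigma)=h_j(td(\sigma))$.

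Apply Lemma \ref{lembaire} to $H_1$ and to $f_i(td(\sigma))-f_i(0)$, $i\in I$. After decreasing $t_0$ and replacing $Q$ by a nondegenerate sub-box $\prod_{j=2}^k[\alpha_j,\beta_j]$, we have
\begin{equation}\label{inside}
td(\sigma)\text{ is better than }\hat x\text{ and }H_1(t,\sigma)>0,\qquad0<t\leq t_0,\ \sigma\in Q.
\end{equation}

{\bf Claim.} Let $(\alpha_j',\beta_j')$ denote the middle third of $[\alpha_j,\beta_j]$. After shrinking $Q$ and $t_0$ again, we have, for $j=2,\dots,k$ and $(t,\sigma)\in[0,t_0]\times Q$,
\begin{equation}\label{faces}
H_j\leq\alpha_j'H_1\ \text{ if }\sigma_j=\alpha_j,\qquad H_j\geq\beta_j'H_1\ \text{ if }\sigma_j=\beta_j.
\end{equation}

Indeed, the quotient $(\alpha_j'H_1-H_j)/t$ on the first face and the quotient $(H_j-\beta_j'H_1)/t$ on the second both converge pointwise to $(\beta_j-\alpha_j)/3>0$. If $k=2$, each face of $Q$ is a point, and it is enough to decrease $t_0$. Let $k\geq3$. We first take $j=k$ and apply Lemma \ref{lembaire} to the two numerators, regarded as functions of $t$ and $(\sigma_2,\dots,\sigma_{k-1})$. This gives (\ref{faces}) for $j=k$ after shrinking $t_0$ and the intervals of index less than $k$, with $[\alpha_k,\beta_k]$ unchanged. The box is now fixed. For $j<k$ the convergence is uniform, since $h_1$ and $h_j$ are Hadamard-differentiable at $0$. A last decrease of $t_0$ proves the claim.

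Now let $\sigma'\in Q':=\prod_j(\alpha_j',\beta_j')$ and $0<\tau<\min_{\sigma\in Q}H_1(t_0,\sigma)$. By (\ref{inside}) and (\ref{faces}), the map
\[
(H_1-\tau,\ H_2-\sigma_2'H_1,\ \dots,\ H_k-\sigma_k'H_1)
\]
satisfies the Poincar\'e--Miranda conditions on $[0,t_0]\times Q$. At a zero $(t,\sigma)$ we have $h(td(\sigma))=\tau(1,\sigma')$, and so $t>0$. By (\ref{better}), $v(\tau(1,\sigma'))>v(0)$. Since $Q'$ is open and the bound on $\tau$ does not depend on $\sigma'$, each $(1,\sigma')$ with $\sigma'\in Q'$ is improving. These vectors are as close to $e^0$ as we wish. Hence $c\in N(v)$.
\end{proof}

\begin{remark}\label{rem1}
If $E$ has a countable base, Theorem \ref{thm1} extends to local solutions. It suffices to apply it to each basic open subset of $\Omega$ and to take the union of the exceptional sets.
\end{remark}

\begin{remark}\label{rem2}
The Karush--Kuhn--Tucker form follows as usual. Suppose that $d_Gh(\hat x)$ exists and is onto, and that some $u$ in its kernel satisfies $D^-_Mf_i(\hat x)(u)>0$ for all $i\in I\setminus\{0\}$. If $\lambda^0$ were zero, $(iii)$ at $u$ would force all the $\lambda^i$ to vanish, and then $w^*=0$. So we may take $\lambda^0=1$.
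\end{remark}

\begin{example}\label{Ex1}
Let $\Phi_1,\Phi_2,\dots$ be $C^1$ diffeomorphisms of $\R^k$, and let $F$ be given by (\ref{F}). On $\Omega=\bigcup_j(3j-1,3j+1)\times\R^k$ put, for $|\xi|<1$,
\[
f_0(3j+\xi,y)=F(\xi,y_1),\qquad h(3j+\xi,y)=\Phi_j(y_1-\xi^2,y_2,\dots,y_k).
\]
Then $h$ is $C^1$, and $f_0$ is continuous and everywhere Gateaux-differentiable. Each point $(3j,0,y_2,\dots,y_k)$ is a strict local solution without multipliers, and it is a global one if only one $\Phi_j$ is used. The corresponding right-hand sides fill $\bigcup_j\Phi_j(\{0\}\times\R^{k-1})$. For local solutions we therefore obtain every countable set when $k=1$, and every countable union of $C^1$ graphs in general.
\end{example}

\section{Optimization with an equality constraint in a Banach space} \label{S4}

In this section $E$ is a Banach space, not necessarily separable. We use the Lyusternik--Graves theorem in place of the implicit function theorem, so the kernel of the differential does not have to be complemented as in \cite[Theorem 3]{BL}.

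\begin{theorem}\label{thm3}
There is a set $N\subset W$, covered by countably many Lipschitz hypersurfaces, with the following property. Let $c\notin N$ and let $\hat x$ be a solution of $(\mathcal H_c)$. Assume that:

$(a)$ $f_0,\dots,f_m$ are $D^-_M$-differentiable at $\hat x$.

$(b)$ $h$ is strictly differentiable at $\hat x$, and its differential has closed range.

Then the multiplier rule holds at $\hat x$.
\end{theorem}

For a Lipschitz function, the continuity of $D^-_Mf(x)$ is immediate. We first show that it is automatic for continuous functions as well.

\begin{lemma}\label{lemauto}
If $f:\Omega\to\R$ is continuous and is $D^-_M$-differentiable at $x$, then $D^-_Mf(x)$ is continuous.
\end{lemma}

\begin{proof}
Put $p=D^-f(x)$. This is a Borel function, since the lower limit can be taken over rational $t$. It suffices to show that the sublinear functional $-D^-_Mf(x)$ is bounded above on the unit ball. Otherwise there are $u_n,w_n\in E$ with $\|u_n\|\leq1$ and $p(w_n)-p(u_n+w_n)>n$. Let $X$ be their closed linear span, and put
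\[
q(u)=\sup_{w\in X}\{p(w)-p(u+w)\},\qquad u\in X.
\]
Then $q$ is finite and sublinear. Since $X$ is separable, the sets $\{q>j\}$ are analytic, and so they have the Baire property \cite[Theorem 21.6]{Ke}. The sets $S_j=\{u\in X:q(u)\leq j,\ q(-u)\leq j\}$ cover $X$, so one of them is a nonmeager set with the Baire property. By Pettis' theorem \cite[Theorem 9.9]{Ke}, $S_j-S_j$ is then a neighborhood of $0$ in $X$. On it $q\leq2j$. Thus $q$ is bounded above on the unit ball of $X$, which contradicts $q(u_n)>n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Suppose that the rule fails at a solution $\hat x$ of $(\mathcal H_c)$ satisfying $(a)$ and $(b)$. By Lemma \ref{lemcone}, it suffices to prove that $c\in N(v)$. Let $A$ be the differential of $h$ at $\hat x$. By Lemmas \ref{lemauto} and \ref{lemsep}, $G$ is open and $A(G)=W$. Let $\kappa$ be given by the Lyusternik--Graves theorem.

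Let $O\subset W$ be open and nonempty, and let $P$ be an open ball in $G\cap A^{-1}(O)$. By Lemma \ref{lembaire}, there are $d\in P$ and $\delta>0$ such that $\hat x+td'$ is better than $\hat x$ whenever $0<t<\delta$ and $\|d'-d\|<\delta$. If $\|w-Ad\|<\delta/(2\kappa)$, then for small $t>0$, uniformly in $w$,
\[
\dist\big(\hat x+td,\,h^{-1}(c+tw)\big)\leq\kappa t\|Ad-w\|+o(t)<t\delta.
\]
So $h^{-1}(c+tw)$ contains a point better than $\hat x$, and $v(c+tw)>v(c)$. Thus $Ad\in O$ is improving, and $c\in N(v)$.
\end{proof}

Remarks \ref{rem1} and \ref{rem2} apply to Theorem \ref{thm3} without change.

\section{Failure of the rule in the remaining cases} \label{S5}

Both parts of Theorem \ref{thm2} come from one construction, in which the solutions lie in a Cantor-type set $K$. We first build a $C^1$ map $\Psi$ which has zero differential on $K$, sends $K$ onto $\R^k$, and sends the rest of the space into countably many curves. This step follows the examples of Whitney \cite{Wh} and Kaufman \cite{Ka}. We then add a term which makes the derivative nondegenerate on $K$, while the image of the competing points stays small.

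Let $k\in\{2,3\}$. We write the points of $\R^7$ as $(y,z)\in\R^k\times\R^{7-k}$, with $y=(y_1,y')$. Fix a smooth $\theta:\R\to[0,1]$ with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$.

\vskip2mm
{\it The set $K$.} Start with the intervals $[2j,2j+1]$, $j\in\Z$, which form level $0$. Repeatedly replace each interval by eight equally spaced closed subintervals of relative length $1/9$, the outer two containing its endpoints. A product of four intervals of level $n$ is called an $n$-cell. Distinct $n$-cells are at distance at least $9^{-n}/7$. Let $K_0\subset\R^4$ be the set of points which lie in an $n$-cell for every $n$. If $k=2$, we identify $\R^4$ with $\{z_5=0\}\subset\R^5$. Put $K=\{0\}\times K_0$.

Each $n$-cell contains $8^4=16^3$ cells of the next level. So we can match the $n$-cells bijectively with the closed cubes of the grid $16^{-n}\Z^3$, for all $n\geq0$, in a way that respects inclusions. A point $z$ of
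\[
V_n=\{z:\dist(z,K_0)<9^{-n}/14\}
\]
is at distance less than $9^{-n}/14$ from exactly one $n$-cell. Let $\psi_n(z)\in\Q^k$ consist of the first $k$ coordinates of the center of the matching cube, and put $\psi_{-1}=0$. Then $\psi_n$ is locally constant, and $|\psi_n-\psi_{n-1}|\leq16^{1-n}$ on $V_n$ for $n\geq1$. The limit $\psi=\lim\psi_n$ maps $K_0$ onto $\R^k$. If $k=3$, a point with irrational coordinates lies in only one grid cube of each size, so it has exactly one preimage.

\vskip2mm
{\it Auxiliary functions.} Put $p=6/5$ and $q=\log15/\log9$, so that $1<p<q$. Let $\Delta$ be a regularized distance to $K_0$ \cite[Chapter VI, \S2]{St}: it is smooth off $K_0$ with bounded gradient, and $\dist(\cdot,K_0)\leq\Delta\leq M\dist(\cdot,K_0)$ for a constant $M$. Define
\[
\omega=|y|^p+\Delta(z)^q,\qquad a=y_1+\omega,\qquad s=|a|,\qquad\mu=y_1/\omega\ \text{ (off $K$)}.
\]
The function $\omega$ is $C^1$ and vanishes exactly on $K$. Its gradient vanishes on $K$ and is bounded on each sublevel set of $\omega$. Consider the open subsets
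\[
U_1=\{|\mu|>2\},\qquad U_2=\{|\mu|<1/2\},\qquad U=U_1\cup U_2
\]
of $\R^7\setminus K$. On $U$ we have $s=\omega|1+\mu|>\omega/2$, and we define
\[
\ell=s\ \text{ on }U_1,\qquad\ell=s^{1/p}\ \text{ on }U_2,\qquad\sigma=y'/\ell.
\]
Finally, let $\chi$ be a smooth function of $\mu$ with values in $[0,1]$, equal to $1$ if $\mu=0$ or $|\mu|\geq4$, and equal to $0$ if $1/4\leq|\mu|\leq3$.

\begin{lemma}\label{lemray}
Let $z_0\in K_0$ and $x_t=(t\eta,z_0+t\zeta)$. Let $t\to0^+$ through values for which $x_t\notin K$. Then eventually $\chi(x_t)=1$, with $x_t\in U_1$ if $\eta_1\neq0$ and $x_t\in U_2$ if $\eta_1=0$. Moreover, at the point $x_t$,
\[
s\to0,\qquad\ell=t\ell_0+o(t),\qquad\sigma=\sigma_0+O(s^\alpha)
\]
for some $\alpha>0$. Here $\ell_0=|\eta_1|$ if $\eta_1\neq0$ and $\ell_0=|\eta'|$ otherwise, and $\sigma_0=\eta'/\ell_0$, with $\sigma_0=0$ if $\eta=0$.
\end{lemma}

\begin{proof}
We have $\omega(x_t)=t^p|\eta|^p+O(t^q)$. If $\eta_1\neq0$, then $|\mu|\to\infty$ and $\ell=s=t|\eta_1|(1+O(t^{p-1}))$, so we take $\alpha=p-1$. If $\eta_1=0$, then $\mu=0$ and $s=\omega$. For $\eta'\neq0$ this gives $\ell=t|\eta'|(1+O(t^{q-p}))$, and we take $\alpha=(q-p)/p$. For $\eta=0$ it gives $\ell=O(t^{q/p})$ and $\sigma=0$.
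\end{proof}

Fix $r_0>0$ with $8r_0<14^{-q}$, and put $r_n=15^{-n}r_0$.

\begin{lemma}\label{lempsi}
There are a $C^1$ map $\Psi:\R^7\to\R^k$, a function $\rho:\R^7\setminus K\to(0,\infty)$ equal to $s$ on $U$, and a countable family $\mathcal G$ of smooth curves $(0,\infty)\to\R^k$ such that:

$(a)$ $\Psi(0,z)=\psi(z)$ and $d\Psi(0,z)=0$ for $z\in K_0$.

$(b)$ For each $x\notin K$ there is $\gamma\in\mathcal G$ with $\Psi(x)=\gamma(\rho(x))$.

$(c)$ $\Psi(y,z)=\psi_n(z)$ whenever $2r_{n+1}\leq\rho(y,z)\leq r_n$.
\end{lemma}

\begin{proof}
Choose a smooth $\vartheta:\R\to[1/4,\infty)$ with $\vartheta(t)=|t|$ for $|t|\geq1/2$. Put $\rho=\omega\,\vartheta(a/\omega)$ off $K$, and $\rho=0$ on $K$. Then $\rho$ is continuous, $\rho\geq\omega/4$, and $\rho=s$ on $U$. Off $K$ it is $C^1$. Its gradient is bounded on $\{0<\rho\leq1\}$, because $\vartheta'(t)$ and $\vartheta(t)-t\vartheta'(t)$ are bounded. Define
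\[
\Psi=\sum_{n\geq0}\big(1-\theta(\rho/r_n)\big)\big(\psi_n(z)-\psi_{n-1}(z)\big).
\]
The $n$-th coefficient vanishes outside the closed set $\{\rho\leq2r_n\}$. On that set
\[
\dist(z,K_0)^q\leq\omega\leq8r_n<(9^{-n}/14)^q,
\]
so $z\in V_n$. Hence the $n$-th term, extended by zero, is $C^1$ on $\R^7$, and it is locally constant near $K$. For $n\geq1$, the term and its differential are $O(15^n16^{-n})$ uniformly. Thus $\Psi$ is $C^1$ and $(a)$ holds.

Let $x\notin K$. If $\rho\geq2r_0$, then $\Psi=0$. Otherwise, let $n$ be the largest index with $\rho<2r_n$. The earlier coefficients equal $1$ and the later ones vanish, so
\[
\Psi=\psi_{n-1}(z)+\big(1-\theta(\rho/r_n)\big)\big(\psi_n(z)-\psi_{n-1}(z)\big).
\]
This gives $(c)$. It also gives $(b)$, with the curves $r\mapsto b+(1-\theta(r/r_n))b'$, where $b,b'\in\Q^k$ and $n\geq0$.
\end{proof}

The last lemma approximates the identity of the plane pointwise by maps with one-dimensional range. These maps factor through a tree, a device also used in \cite{Ka,AG}. We let the underlying grid drift slowly, so that no point stays close to its edges. Put
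\[
\tau(s)=1/\log(2+1/s),\qquad s>0.
\]
Then $0<\tau<3/2$. As $s\to0$, we have $\tau\to0$ and $s^\alpha=o(\tau^j)$ for all $\alpha,j>0$.

\begin{lemma}\label{lemtree}
There is a smooth map $T:(0,\infty)\times\R^2\to\R^2$ such that:

$(a)$ $T$ takes its values in the union $\Gamma$ of the segments with endpoints in $\Q^2$, and $|T(s,\sigma)|\leq|\sigma|+4$.

$(b)$ If $s\to0^+$ and $\sigma=\sigma_0+O(s^\alpha)$ with $\alpha>0$, then $T(s,\sigma)\to\sigma_0$.
\end{lemma}

\begin{proof}
Put $\xi=\sigma+\tau(s)(1,1)$ and $g_{-1}=0$. For $n\geq0$, let $g_n=2^{-n}\lfloor2^n\xi\rfloor$, taken coordinatewise, and let
\[
\delta_n=\prod_{j=0}^n\sin^2(2^j\pi\xi_1)\sin^2(2^j\pi\xi_2).
\]
Define
\[
T(s,\sigma)=\sum_{n\geq0}\theta\Big(\frac{\delta_n}{2^ns}\Big)(g_n-g_{n-1}).
\]
The sum is locally finite, since $\delta_n\leq1$. The difference $g_n-g_{n-1}$ is locally constant where $\delta_n\neq0$, and its coefficient vanishes near the zeros of $\delta_n$. So $T$ is smooth.

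The sequence $(\delta_n)$ is nonincreasing. Hence, if one coefficient is nonzero, all the earlier ones equal $1$. It follows that either $T=0$, or $T\in[g_{j-1},g_j]$, where $j$ is the index of the last nonzero coefficient. Since $|g_j|\leq|\xi|+\sqrt2\leq|\sigma|+4$, this proves $(a)$.

In the situation of $(b)$, each coordinate of $\xi-\sigma_0$ is $\tau(s)(1+o(1))$. Fix $n\geq1$. Each sine occurring in $\delta_n$ is eventually at least a positive multiple of $\tau(s)$ in absolute value, whether or not it vanishes at $\sigma_0$. So $\delta_n$ is at least a positive multiple of $\tau(s)^{4n+4}$, and $\delta_n/s\to\infty$. Eventually $j\geq n$, and then $|T-\xi|\leq2^{1-n}\sqrt2$. Since $n$ is arbitrary and $\xi\to\sigma_0$, $(b)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
In both parts we take
\[
h=\Psi+(a,S),
\]
with a map $S:\R^7\to\R^{k-1}$ which vanishes on $K$. Thus $h_1$ is $C^1$, and $h(0,z)=\psi(z)$ for $z\in K_0$.

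\vskip2mm
{\it Part $(1)$.} Let $k=3$. Put
\[
S=\ell\,\big(T(s,\chi\sigma)-T(s,0)\big)\ \text{ on }U,\qquad S=0\ \text{ elsewhere}.
\]
This map vanishes where $1/4\leq|\mu|\leq3$, so it is $C^1$ off $K$. It is continuous at the points of $K$, because $|S|\leq|y'|+8\max(s,s^{1/p})$. Along a ray $x_t$ starting in $K$, Lemmas \ref{lemray} and \ref{lemtree} give
\[
S(x_t)=t\ell_0\sigma_0+o(t)=t\eta'+o(t).
\]
This includes the values $t>0$ with $x_t\in K$, for which $\eta=0$ and $S(x_t)=0$. So $h$ is continuous and everywhere Gateaux-differentiable, and
\begin{equation}\label{dh}
d_Gh(x)(\eta,\zeta)=\eta,\qquad x\in K.
\end{equation}

Let $x\notin K$. By Lemma \ref{lempsi}, $h(x)$ has one of the forms
\[
\gamma(\rho)+(a,0,0)\quad(x\notin U),\qquad\gamma(s)+\big(\pm s,\ s^{\beta}(g-T(s,0))\big)\quad(x\in U),
\]
where $\gamma\in\mathcal G$, $\beta\in\{1,1/p\}$ and $g\in\Gamma$. Once $\gamma$, $\beta$, the sign and a segment of $\Gamma$ are fixed, each expression is a smooth function of two real parameters. Hence $h(\R^7\setminus K)$ is contained in a countable union of compact null subsets of $\R^3$. Add to this union the planes on which one coordinate is rational. The resulting set is null and meager.

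For $c$ outside this set, $h^{-1}(c)=\{0\}\times\psi^{-1}(c)$ is a single point of $K$. It solves $(\mathcal H_c)$ for every objective. Take $f_0(y,z)=z_1$. By (\ref{dh}), condition $(iii)$ reads $\lambda^0\zeta_1+\langle w^*,\eta\rangle\leq0$ for all $(\eta,\zeta)$. This forces $\lambda^0=0$ and $w^*=0$.

\vskip2mm
{\it Part $(2)$.} Let $k=2$, so that $\sigma$ is real and $z_5=0$ on $K$. On $U$ put
\[
\nu=\lfloor\sigma+\tau(s)+1/2\rfloor,\qquad\Xi=\chi\cdot\theta\Big(\frac{\cos^2\pi(\sigma+\tau(s))}{s}\Big),
\]
and put $\Xi=0$ outside $U$. Then $\Xi$ is $C^1$ off $K$, and $\nu$ is locally constant on the open set $\{\Xi>0\}$.

Choose nondegenerate compact intervals $J_n\subset(2r_{n+1},r_n)$ of length at most $32^{-n}\varepsilon/4$. Choose smooth functions $b_n:\R\to[0,1]$ which are supported in $J_n$ and attain the value $1$. Define
\[
P=\nu+\sum_{n\geq0}b_n(s)\big(\sigma+(-1)^n-\nu\big)\ \text{ on }U_1,\qquad P=\nu\ \text{ on }U_2,
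\]
\[
S=\theta(4\Xi)\,\ell P,\qquad f_0=\theta(2\Xi)\,z_5-\omega,
\]
with $S=0$ outside $U$. Both $S$ and $f_0$ are $C^1$ off $K$. They vanish on $K$ and are continuous at its points, since $|P|\leq|\sigma|+2$ and $|f_0|\leq|z_5|+\omega$.

Consider a ray $x_t$ as in Lemma \ref{lemray}. As in the proof of Lemma \ref{lemtree}, the cosine is eventually at least a positive multiple of $\tau(s)$ in absolute value, so $\Xi(x_t)=1$. Hence $f_0(x_t)=t\zeta_5+o(t)$. If $\eta_1=0$, then $\sigma_0\in\{0,1,-1\}$, so eventually $P=\nu=\sigma_0$, and $S(x_t)=t\eta_2+o(t)$. Both formulas also hold for the values $t>0$ with $x_t\in K$, since then $\eta=0$ and $\zeta_5=0$.

If $\eta_1\neq0$, then eventually $|\nu-\sigma|\leq1$, and so $|P-\sigma|\leq1$. The function $t\mapsto s(x_t)$ is continuous, is positive for small $t$, and tends to $0$. It therefore crosses $J_n$ for all large $n$, and $P-\sigma$ takes both values $\pm1$ at arbitrarily small $t$. So the lower and upper limits of $S(x_t)/t$ are $\eta_2-|\eta_1|$ and $\eta_2+|\eta_1|$.

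Consequently, for $x\in K$ and $w^*=(w_1^*,w_2^*)$,
\begin{gather*}
d_Gf_0(x)(\eta,\zeta)=\zeta_5,\\
D^-(w^*\circ h)(x)(\eta,\zeta)=w_1^*\eta_1+w_2^*\eta_2-|w_2^*||\eta_1|.
\end{gather*}
The last function is superlinear, so it equals $D^-_M(w^*\circ h)(x)$. This proves the differentiability assertions. Condition $(iii)$ with $\eta=0$ gives $\lambda^0=0$. With $\eta_1=0$ it gives $w_2^*=0$, and then $w_1^*=0$. So the rule fails at every point of $K$.

It remains to locate the solutions. Let $x\notin K$ with $f_0(x)\geq0$. Then $\theta(2\Xi)>0$, so $\Xi>1/2$. Hence $x\in U$, $\rho=s$ and $S=\ell P$. If $s\notin\bigcup_nJ_n$, then
\[
h(x)=\gamma(s)+(\pm s,\,s^\beta\nu),\qquad\gamma\in\mathcal G,\quad\beta\in\{1,1/p\},\quad\nu\in\Z.
\]
These points lie in a countable union $Z$ of smooth curves, which is a null set. If $s\in J_n$, Lemma \ref{lempsi}$(c)$ gives
\[
h_1(x)\in L_n:=16^{-n}(\Z+\tfrac12)+\big(J_n\cup(-J_n)\big).
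\]
The set $L_n$ has measure at most $2\cdot16^n|J_n|\leq2^{-n-1}\varepsilon$ in each unit interval. So $Z\cup\bigcup_n(L_n\times\R)$ has measure at most $\varepsilon$ in each unit lattice square. For $c$ outside this set, $f_0<0$ on $h^{-1}(c)\setminus K$, while $f_0=0$ on the nonempty set $h^{-1}(c)\cap K$. The solutions are therefore exactly the points of $h^{-1}(c)\cap K$.

Finally, by the Borel--Cantelli lemma, almost every $c$ lies outside $Z$ and satisfies $c_1\notin L_n$ for all $n$ from some $n_0$ on. For such a $c$ we have $f_0\leq0$ on $h^{-1}(c)\cap\{s<r_{n_0}\}$. Since $\{s<r_{n_0}\}$ is a neighborhood of $K$, the points of $h^{-1}(c)\cap K$ are local solutions.
\end{proof}

Theorems \ref{thm1} and \ref{thm2} together give the following classification.

\begin{corollary}\label{cor1}
Fix integers $0\leq k_H\leq k_G\leq k$ with $k\geq1$. Consider all continuous data with $W=\R^k$ such that, at every point, the $f_i$ are $D^-_M$-differentiable, $h$ is $D_M$-differentiable, the first $k_G$ components of $h$ are Gateaux-differentiable, and the first $k_H$ are Hadamard-differentiable. Call $c$ exceptional if the multiplier rule fails at some solution of $(\mathcal H_c)$. The following are equivalent:

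$(a)$ For all such data, the exceptional set is Lebesgue null.

$(b)$ For all such data, it is covered by countably many Lipschitz hypersurfaces.

$(c)$ Either $k=1$, or $k_G=k=2$, or $k_G=k$ and $k_H\geq k-1$.
\end{corollary}

\begin{proof}
Theorem \ref{thm1} gives $(c)\Rightarrow(b)$, and $(b)\Rightarrow(a)$ is clear. If $(c)$ fails, then either $k_G=k\geq3$ and $k_H\leq k-2$, or $k\geq2$ and $k_G<k$. Take the data of Theorem \ref{thm2}$(1)$ in the first case, and those of Theorem \ref{thm2}$(2)$ with $\varepsilon=1/2$ in the second. Add variables $\tilde x$ so that $(\tilde x,x)\mapsto(\tilde x,h(x))$ has $k$ components, and keep the same objective. Condition $(iii)$ forces the multipliers of the new equations to vanish, so the rule still fails on a set of right-hand sides of positive measure. Thus $(a)$ fails.
\end{proof}

\begin{remark}
In Theorem \ref{thm2}$(1)$ the feasible set is a single point, so a generic linear perturbation of the objective does not restore the rule. We do not know the least dimension of $E$ in which such an example exists.
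\end{remark}

\end{document}
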